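# A SHORT PROOF OF THE IEMOTO–TAKAHASHI THEOREM ON THE HYBRID STEEPEST DESCENT METHOD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we give a short proof of the strong convergence theorem of Iemoto and Takahashi. The theorem concerns the hybrid steepest descent method for a strongly monotone Lipschitzian mapping and the W-mappings of countably many nonexpansive mappings with a common fixed point, when the step sizes tend to zero and are not summable. We look only at the steps which fail to shrink the error by a prescribed factor. Along these steps, one inequality gives boundedness, asymptotic feasibility and convergence in turn. Only textbook facts are used.

2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47J20, 47H09.
*Key words and phrases.* hybrid steepest descent method, variational inequality, W-mapping, nonexpansive mapping, strong convergence.

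## 1. Introduction

Let $H$ be a real Hilbert space and let $\alpha,\beta>0$. We say that $A:H\to H$ is *$\alpha$-strongly monotone* and *$\beta$-Lipschitzian* if, respectively,

$$\langle x-y,Ax-Ay\rangle\ge\alpha\|x-y\|^2\quad\text{and}\quad\|Ax-Ay\|\le\beta\|x-y\|$$

for all $x,y\in H$. A $1$-Lipschitzian mapping $T$ is called *nonexpansive*, and $F(T)$ stands for its fixed point set. For a closed convex set $C\subset H$, the solutions of the *variational inequality* for $A$ over $C$ form the set

$$VI(C,A)=\{u\in C:\langle p-u,Au\rangle\ge0\text{ for all }p\in C\}.$$

Yamada's *hybrid steepest descent method* [16] approximates a solution over $C=F(T)$ without projecting onto $C$. Iemoto and Takahashi [9, Theorem 3.1] extended it to the common fixed points of nonexpansive mappings $T_1,T_2,\dots$. They proved the strong convergence of

$$x_{n+1}=(I-\lambda_n\rho A)W_nx_n, \tag{1}$$

where $A$ is strongly monotone and Lipschitzian, $W_n$ is the W-mapping recalled in Section 2, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$. Their proof obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma. It then compares $\{x_n\}$, through Banach limits, with a convergent implicit scheme for the mapping $\lim_nW_n$.

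Aoyama and Kimura [1, Theorem 3.4] gave a second proof. It is a brief reduction to a convergence theorem for Halpern's iteration, and it quotes that theorem together with several properties of W-mappings. A third route is offered by general theorems on sequences of quasi-nonexpansive mappings, once their regularity hypotheses are verified for $\{W_n\}$; see Aoyama and Kohsaka [3], Cegielski [6], Cegielski, Reich and Zalas [7, Section 6.2], and the earlier work of Hirstoaga [8].

The most economical argument that we know along this third route has four parts, besides the verification for $\{W_n\}$:

- a contraction estimate for $I-\lambda_n\rho A$;
- a proof that $\{x_n\}$ is bounded;
- a recursive inequality for the squared error $s_n$;
- the lemmas of Maingé [10] and Xu [15] on real sequences, or their combination by Saejung and Yotkaew [13].

A related lemma on real sequences is used in the recent paper [4, Lemma 3.1].

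Our aim is to show that, of these four parts, the recursive inequality is enough. Maingé's idea, which we borrow, is to control $\{s_n\}$ by the indices where $s_{n+1}>s_n$. When there are only finitely many such indices, one learns only that $\{s_n\}$ converges, and a further argument must identify the limit. We use instead the indices where

$$s_{n+1}>(1-\alpha\rho\lambda_n)s_n.$$

If there are finitely many, then $s_n\to0$ at once. Otherwise the displayed inequality itself bounds the iterates at these indices and then forces their convergence. Separating steps by the amount of decrease is a familiar device for subgradient methods; see [11], and compare [17] for the hybrid steepest descent method. What we contribute is the resulting proof. It needs no preliminary bound on $\{x_n\}$, no lemma on real sequences, no estimate of $x_{n+1}-x_n$, no limit mapping and no auxiliary iteration.

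## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. If $J$ is an infinite subset of $\mathbb N=\{1,2,\dots\}$, then "along $J$" means "as $n\to\infty$ with $n\in J$".

We use the following textbook facts; see [5]. Bounded sequences in $H$ have weakly convergent subsequences, and weakly convergent sequences are bounded. The fixed point set of a nonexpansive mapping on $H$ is closed and convex. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and a point $u\in C$ equals $P_Cx$ exactly when $\langle p-u,x-u\rangle\le0$ for all $p\in C$. Finally,

$$\|\gamma x+(1-\gamma)y\|^2=\gamma\|x\|^2+(1-\gamma)\|y\|^2-\gamma(1-\gamma)\|x-y\|^2 \tag{2}$$

for $x,y\in H$ and $\gamma\in\mathbb R$.

The next two lemmas are also classical; the second is the demiclosedness principle of Browder and Opial [12]. We recall their usual proofs.

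**Lemma 2.1.** *If $C\subset H$ is nonempty, closed and convex and $A:H\to H$ is $\alpha$-strongly monotone and $\beta$-Lipschitzian, then $VI(C,A)$ has exactly one element.*

*Proof.* For $\tau>0$, the set $VI(C,A)$ is the fixed point set of $P_C(I-\tau A)$. Since

$$\|(I-\tau A)x-(I-\tau A)y\|^2\le(1-2\tau\alpha+\tau^2\beta^2)\|x-y\|^2,$$

Banach's contraction principle applies when $\tau$ is small. □

**Lemma 2.2.** *If $T:H\to H$ is nonexpansive, $z_n\rightharpoonup p$ and $z_n-Tz_n\to0$, then $Tp=p$.*

*Proof.* With $e_n=\|z_n-Tz_n\|$ we have $\|z_n-Tp\|\le e_n+\|z_n-p\|$. Hence

$$\|p-Tp\|^2+2\langle z_n-p,p-Tp\rangle=\|z_n-Tp\|^2-\|z_n-p\|^2\le e_n(e_n+2\|z_n-p\|).$$

Now let $n\to\infty$. □

Given mappings $T_1,T_2,\dots$ on $H$ and numbers $\gamma_1,\gamma_2,\dots\in(0,1)$, the *W-mappings* $W_n$ (see [14]) are defined by

$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$

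## 3. Main theorem

We first prove the one lemma on W-mappings that we need. It is a variant of their known property called condition (Z); see [1, 2].

**Lemma 3.1.** *Let $T_1,T_2,\dots$ be nonexpansive mappings on $H$, let $\gamma_1,\gamma_2,\dots\in(0,1)$ and let $u\in F:=\bigcap_{k=1}^\infty F(T_k)$. For a sequence $\{x_n\}$ in $H$, put*

$$d_n=\|x_n-u\|^2-\|W_nx_n-u\|^2.$$

*Then $d_n\ge0$ for all $n$. If $d_n\to0$ and $W_nx_n\rightharpoonup p$ along an infinite set $J\subset\mathbb N$, then $p\in F$.*

*Proof.* Put $z_{n,k}=U_{n,k}x_n$ and $d_{n,k}=\|x_n-u\|^2-\|z_{n,k}-u\|^2$, so that $d_{n,1}=d_n$. From (2) and $\|T_kz_{n,k+1}-u\|\le\|z_{n,k+1}-u\|$, we get

$$d_{n,k}\ge\gamma_kd_{n,k+1}+\gamma_k(1-\gamma_k)\|T_kz_{n,k+1}-x_n\|^2\qquad(1\le k\le n). \tag{3}$$

Since $d_{n,n+1}=0$, every $d_{n,k}$ is nonnegative.

Now take limits along $J$. If $d_{n,k}\to0$, then both terms on the right of (3) tend to $0$. By induction on $k$, we therefore have, for every fixed $k$,

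$$T_kz_{n,k+1}-x_n\to0\quad\text{and hence}\quad z_{n,k}-x_n=\gamma_k(T_kz_{n,k+1}-x_n)\to0.$$

As $z_{n,1}\rightharpoonup p$, it follows that $z_{n,k+1}\rightharpoonup p$ and $z_{n,k+1}-T_kz_{n,k+1}\to0$. Lemma 2.2 gives $T_kp=p$ for every $k$. □

**Theorem 3.1.** *Let $T_1,T_2,\dots$ be nonexpansive mappings on a real Hilbert space $H$ with $F:=\bigcap_{k=1}^\infty F(T_k)\ne\emptyset$, and let $W_n$ be their W-mappings with coefficients $\gamma_1,\gamma_2,\dots\in(0,1)$. Let $A:H\to H$ be $\alpha$-strongly monotone and $\beta$-Lipschitzian, where $\alpha,\beta>0$. Let $\rho>0$, and let $\lambda_n\ge0$ satisfy*

$$\lim_{n\to\infty}\lambda_n=0\quad\text{and}\quad\sum_{n=1}^\infty\lambda_n=\infty.$$

*Then, for every $x_1\in H$, the sequence defined by (1) converges strongly to the unique element $u$ of $VI(F,A)$.*

*Proof.* The point $u$ exists and is unique by Lemma 2.1. Put

$$t_n=\rho\lambda_n,\quad y_n=W_nx_n,\quad s_n=\|x_n-u\|^2,\quad r_n=\|y_n-u\|,\quad c=\|Au\|.$$

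By Lemma 3.1, $d_n=s_n-r_n^2\ge0$. Expand the squared norm of $x_{n+1}-u=(y_n-u)-t_nAy_n$, and use

$$\langle y_n-u,Ay_n\rangle\ge\alpha r_n^2+\langle y_n-u,Au\rangle,\qquad\|Ay_n\|\le c+\beta r_n. \tag{4}$$

This gives

$$s_{n+1}\le(1-2\alpha t_n)r_n^2-2t_n\langle y_n-u,Au\rangle+t_n^2(c+\beta r_n)^2. \tag{5}$$

Let

$$J=\{n\in\mathbb N:s_{n+1}>(1-\alpha t_n)s_n\}.$$

For $n\notin J$ we have $s_{n+1}\le e^{-\alpha t_n}s_n\le s_n$. If $J$ is finite, then $s_n\to0$ because $\sum_nt_n=\infty$. So let $J$ be infinite. For $m>\min J$ we have $s_m\le s_{n+1}$, where $n$ is the largest element of $J$ below $m$. Hence it suffices to show that $s_{n+1}\to0$ along $J$.

Let $n\in J$. Then $t_n>0$, since $t_n=0$ would give $s_{n+1}=r_n^2\le s_n$. Combining $s_{n+1}>(1-\alpha t_n)(r_n^2+d_n)$ with (5) and dividing by $t_n$, we obtain

$$\Big(\frac1{t_n}-\alpha\Big)d_n+\alpha r_n^2\le-2\langle y_n-u,Au\rangle+t_n(c+\beta r_n)^2. \tag{6}$$

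We use (6) three times. All limits are taken along $J$, and we note that $1/t_n-\alpha\to\infty$.

First, for large $n\in J$ we may drop the first term, which leaves $\alpha r_n^2\le2cr_n+t_n(c+\beta r_n)^2$. Since $t_n\to0$, the sequence $\{r_n\}_{n\in J}$ is bounded.

Second, the right side of (6) is now bounded, so $d_n\to0$. By Lemma 3.1, every weak subsequential limit $p$ of the bounded sequence $\{y_n\}_{n\in J}$ lies in $F$, and thus satisfies $\langle p-u,Au\rangle\ge0$. Hence $\liminf\langle y_n-u,Au\rangle\ge0$.

Third, the right side of (6) now has upper limit at most $0$, so $r_n\to0$. By (5), $s_{n+1}\to0$ along $J$, as required. □

**Remark 1.** Theorem 3.1 of [9] is the case $0<a\le\gamma_k\le b<1$, $\rho\in(0,2\alpha/\beta^2)$ and $\lambda_n\in(0,1]$. Its printed statement calls $A$ "$\alpha$-inverse strongly monotone". This is a misprint for "$\alpha$-strongly monotone", which is the hypothesis announced in the introduction of [9], used in its proof, and given in the restatement [1, Theorem 3.4]. Read literally, the statement would be false: a nonzero constant mapping $A$ is inverse strongly monotone and Lipschitzian, but $VI(F,A)$ is empty if $T_k=I$ for all $k$.

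**Remark 2.** Theorems 3.2 and 3.3 of [9], with the same correction, also follow. For finitely many mappings $T_1,\dots,T_m$, put $T_k=I$ for $k>m$. Then $W_n=W_m$ for $n\ge m$, and the proof above applies with all indices restricted to $n\ge m$. For closed convex sets $C_k$ with nonempty intersection, put $T_k=P_{C_k}$.

## 4. Application

In [9, Section 4], the theorem is applied to minimize a strongly convex function with Lipschitzian gradient over a common fixed point set. Once $u$ is known to exist, our proof uses no contraction property of the steps. It therefore also covers nondifferentiable functions whose subgradients grow at most linearly, such as $f(x)=\frac12\|x\|^2+\|x\|$. For earlier strong convergence results on subgradient methods, see [10]. We write

$$\partial f(x)=\{w\in H:f(y)\ge f(x)+\langle y-x,w\rangle\text{ for all }y\in H\}.$$

**Theorem 4.1.** *Let $H$, $F$, $\{W_n\}$, $\rho$ and $\{\lambda_n\}$ be as in Theorem 3.1, and let $\alpha,\beta>0$. Let $f:H\to\mathbb R$ be continuous, with $f-\frac\alpha2\|\cdot\|^2$ convex and $\|w\|\le\beta(1+\|x\|)$ for all $x\in H$ and $w\in\partial f(x)$. Then every sequence satisfying*

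$$x_{n+1}=W_nx_n-\lambda_n\rho w_n,\qquad w_n\in\partial f(W_nx_n),$$

*converges strongly to the unique minimizer of $f$ over $F$.*

*Proof.* We use three standard facts about a continuous strongly convex function [5]. It has a unique minimizer $u$ over the nonempty closed convex set $F$. There is $v\in\partial f(u)$ with $\langle p-u,v\rangle\ge0$ for all $p\in F$. Moreover, $\langle y-u,w-v\rangle\ge\alpha\|y-u\|^2$ whenever $w\in\partial f(y)$.

Put $c=\beta(1+\|u\|)$. Then $\|v\|\le c$, and (4) holds with $w_n$ and $v$ in place of $Ay_n$ and $Au$. With these replacements, the proof of Theorem 3.1 from (4) onward applies word for word. □
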